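\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm,mathrsfs,a4wide}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{lemm}[theo]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}

\title{The multiple filter test on short time scales: a Brownian limit for weakly dependent spike trains under two moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multiple filter test (MFT) searches a spike train for rate changes by comparing adjacent windows of several sizes. Messer, Costa, Roeper and Schneider showed that its filter process has a parameter free Brownian limit when the inter spike intervals (ISIs) are weakly dependent. Their theorem concerns windows proportional to the recording time, and it presupposes a consistent variance estimator. Later limit theorems for shorter windows and dependent data need additional moments.

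We introduce a local normalization that removes both restrictions without additional moments. It is consistent on a class containing all processes of the original theorem. The resulting multi-scale statistic has a parameter free Brownian limit for windows ranging from half of the recording down to a size that depends on the mixing rate alone. For $n$ square-integrable and finitely dependent ISIs, any smallest window of larger order than $\log n$ is admissible, whereas strong approximation with $p>2$ moments needs about $n^{2/p}$. For four standard mixing regimes we show that the order of the smallest window cannot be improved by any test. Throughout the admissible range, the test attains the Gaussian detection constant.
\end{abstract}

\section{Introduction}
Many methods for neuronal spike trains presuppose a constant firing rate. It is therefore useful to test this assumption and to find the places where it fails. The multiple filter test (MFT) of \citet{M14} does so by comparing spike counts in adjacent windows of several sizes. \citet{M17} carried it over to serially dependent inter spike intervals (ISIs), also called life times. Their main result, Proposition 2.2, says that the standardized difference of counts converges to a functional of Brownian motion. In that result the window is a fixed fraction of the recording time $T$. Consistency of the variance estimator is a hypothesis, which they verify for finitely dependent ISIs.

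Brief changes of rate call for much shorter windows, and these raise two difficulties. First, one long ISI can dominate a window. If the ISI distribution has a tail of order $x^{-p}$, the longest ISI is typically of order $T^{1/p}$, which exceeds the Gaussian fluctuations in windows shorter than about $T^{2/p}$. Second, serial dependence can produce long runs of short ISIs in a stationary process, and such runs resemble rate changes.

The closest later work is by \citet{KK}, who treat sublinear windows for renewal and other processes by strong approximation. If the approximation error has order $T^{1/p}$, as for renewal processes with $p>2$ moments, they require a window of larger order than $T^{2/p}\log T$. Polynomial lower bounds also appear in the multi-scale methods for dependent time series of \citet{DEV} and \citet{GF}. \citet{FMS} reach windows of larger order than $(\log n)^3$ for $n$ independent observations from an exponential family. \citet{KM} use all window sizes and allow dependence, but assume sub-Gaussian tails and obtain convergence in the upper part of the distribution only. Self-normalization handles heavy tails on short scales for independent symmetric noise \citep{RS,WP,F24}, whereas ISIs are skewed and dependent. \citet{LCWY} obtain minimax rates for testing a single change under heavy tails, and \citet{HM} construct self-normalized tests for dependent data from global functionals of the partial sums.

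Here we prove a Brownian limit theorem for the MFT in which the smallest window does not depend on the tail of the ISI distribution (Theorem \ref{main}). The theorem contains the result of \citet{M17}, weakens its summability condition and supplies the variance estimator. Its main assertion is that a growing range of windows can be used at once. For finitely dependent ISIs this range extends down to any size of larger order than $\log T$.

The idea is to cut both windows into alternating long and short blocks, and to subtract each block sum on the right from its counterpart on the left. For independent blocks these differences are symmetric, so their self-normalized sum has a Gaussian tail bound regardless of moments \citep{Efron}. Self-normalized block sums of dependent data were studied by \citet{CSWX}. On short scales, however, one cannot make all blocks independent simultaneously. We show that the tail bound survives when a small fraction of the terms is altered arbitrarily. We then construct a coupling that alters only such a fraction, by adapting the recursive removal of gaps of \citet{MPR}.

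Section \ref{s:ext} recalls the MFT, states and proves the limit theorem, and gives examples. Section \ref{s:power} treats detection power and the choice of the smallest window. Section \ref{s:disc} discusses limitations. The auxiliary lemmas and the proofs for Section \ref{s:power} are in the Appendix.

\section{Extension of the Multiple Filter Test to Short Windows}\label{s:ext}
Let $\Phi$ be a point process with spike times $0<S_1<S_2<\cdots$, observed on $[0,T]$. Put $S_0=0$ and $\xi_u=S_u-S_{u-1}$, and let $N_t$ count the spikes in $(0,t]$. Under the null hypothesis the ISIs are stationary with mean $\mu$. We extend them to a two-sided sequence and write $\mathcal G_u=\sigma(\xi_v:v\ge u)$. Window size $h$ and position $t$ are measured relative to the length of the recording, so that $(h,t)$ lies in
\[
\mathbb T=\{(h,t):0<h\le 1/2,\ h\le t\le 1-h\}.
\]

\subsection{The MFT for long windows}
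Let $N_{\rm le}=N_{tT}-N_{(t-h)T}$ and $N_{\rm ri}=N_{(t+h)T}-N_{tT}$, and let $W$ be a standard Brownian motion. The filter process and its limit are
\[
G_{h,t}=\frac{N_{\rm ri}-N_{\rm le}}{\hat s_{h,t}},\qquad
L_{h,t}=\frac{W_{t+h}-2W_t+W_{t-h}}{\sqrt{2h}}.
\]
A ratio with zero denominator is set to zero. \citet{M17} work with the class $\mathscr P$ of processes whose ISIs are stationary, ergodic, positive and square-integrable, have long-run variance $\rho^2>0$, and satisfy $\sum_{u\ge2}\|\E[\xi_1-\mu\mid\mathcal G_u]\|<\infty$. Here $\|\cdot\|$ is the $L^2$-norm. For fixed $h$ they prove that $G_{h,\cdot}$ converges in distribution to $L_{h,\cdot}$, provided that $\hat s_{h,t}/s_h\to1$ uniformly in $t$, where $s_h^2=2hT\rho^2/\mu^3$.

\subsection{The MFT for long and short windows}
We use the following larger class.

\begin{defi}
The class $\mathscr P^*$ consists of the point processes whose ISIs are stationary, ergodic, positive and square-integrable, and satisfy
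\begin{equation}\label{MW}
\sum_{k\ge1}k^{-3/2}\,\bigl\|\E[S_k-k\mu\mid\mathcal G_{k+1}]\bigr\|<\infty,
\qquad \rho^2:=\lim_{k\to\infty}\frac{\Var(S_k)}k>0.
\end{equation}
\end{defi}

On $\mathscr P$ the norms in \eqref{MW} are bounded, so $\mathscr P\subset\mathscr P^*$. We need two known consequences of the summability in \eqref{MW}, obtained by applying \citet{MW} and \citet{PU} to the time-reversed sequence. First, there is a stationary square-integrable sequence $(\eta_u)$ such that $\eta_u$ is $\mathcal G_u$-measurable and
\begin{equation}\label{mart}
\E[\eta_u\mid\mathcal G_{u+1}]=0,\qquad \Bigl\|S_k-k\mu-\sum_{u=1}^k\eta_u\Bigr\|=o(\sqrt k).
\end{equation}
In particular, the limit $\rho^2=\E\eta_1^2$ exists and $\Var(S_k)=O(k)$. Second, with respect to the supremum norm on $[0,2]$,
\begin{equation}\label{fclt}
W_n:=\left(\frac{\mu\lfloor nt\rfloor-S_{\lfloor nt\rfloor}}{\rho\sqrt n}\right)_t\stackrel{d}{\longrightarrow}W.
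\end{equation}

The new filter uses the first $n$ ISIs, where $n$ is the largest perfect cube not exceeding $N_T$. This rounding only serves to make $n$ nearly deterministic. Fix a tuning sequence $w=w_n\to\infty$. We say that $(h,t)$ has \emph{level} $j\ge1$ if $2^{-j-1}<h\le2^{-j}$, and then put
\[
b=\Bigl\lfloor\frac{n2^{-j}}{wj}\Bigr\rfloor,\qquad g=\lceil b/w\rceil,\qquad K=\lfloor nh/b\rfloor,\qquad i=\lfloor nt/b\rfloor.
\]
The long and short block sums are
\[
X_r=S_{rb-g}-S_{(r-1)b},\qquad Y_r=S_{rb}-S_{rb-g}.
\]
For $U\in\{X,Y\}$ let
\[
\Delta^U=\sum_{r=i-K+1}^{i}(U_r-U_{r+K}),\qquad
V^U=\Bigl(\sum_{r=i-K+1}^{i}(U_r-U_{r+K})^2\Bigr)^{1/2},
\]
and define
\begin{equation}\label{F}
F_{h,t}=\frac{\Delta^X+\Delta^Y}{V^X+V^Y},\qquad
\hat s_{h,t}=(V^X+V^Y)\,\frac{N_{\rm le}+N_{\rm ri}}{2hT}.
\end{equation}
The numerator of $F$ is $2S_{ib}-S_{(i-K)b}-S_{(i+K)b}$. Thus $F$ compares the durations of equally many ISIs, where $G$ compares the counts in equally long periods. We call the indices $(i-K)b<u\le(i+K)b$ the \emph{support} of $(h,t)$.

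Short windows are evaluated on a grid, as in \citet{RW}.

\begin{defi}
A \emph{design} is a nonempty set $\mathcal A\subset\mathbb T$ that has, for some constant $C_0$, at most $2^jj^{C_0}$ elements of each level $j>C_0$. A design is \emph{standard} if, for every $j$, it contains all pairs of level $j$ whose coordinates are multiples of $2^{-j}/(100j)$.
\end{defi}

Standard designs exist, since level $j$ has $O(2^jj^2)$ such pairs. A design may also contain all pairs with $h\ge h_0$, for any fixed $h_0>0$, and hence all pairs used by the original MFT. Let $k_n$ be the smallest window, measured in ISIs. With the scale penalty of \citet{DS}, the test statistic and its limit are
\begin{align*}
M_n&=\sup_{(h,t)\in\mathcal A,\ nh\ge k_n}\Bigl(|F_{h,t}|-\sqrt{(2+2/w)\log(1/h)}\Bigr)_+,\\
M&=\sup_{(h,t)\in\mathcal A}\Bigl(|L_{h,t}|-\sqrt{2\log(1/h)}\Bigr)_+.
\end{align*}
Finally, let $\beta(u)\in[0,1]$ be the absolute regularity coefficient of the ISIs. It is the total variation distance between the joint law of $(\xi_v)_{v\le0}$ and $(\xi_v)_{v\ge u}$ and the product of their laws. We set $\log(1/0)=\infty$.

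\begin{theo}\label{main}
Let $\Phi\in\mathscr P^*$, and let $w_n\to\infty$ with $w_n\le n^{1/10}$. As $T\to\infty$, the following hold.
\begin{enumerate}
\item[(a)] For every $h_0>0$, in the supremum norm on $\{(h,t)\in\mathbb T:h\ge h_0\}$,
\[
\hat s_{h,t}/s_h\stackrel{\Pb}{\longrightarrow}1,\qquad G-F\stackrel{\Pb}{\longrightarrow}0,\qquad F\stackrel{d}{\longrightarrow}L.
\]
\item[(b)] Suppose that there are integers $m_n\ge\log n$ such that, for large $n$,
\begin{equation}\label{mix}
n\beta(m_n)\le m_n,\qquad \sum_{u=1}^{m_n}\frac1{1+\log(1/\beta(u))}=O\Bigl(\frac{m_n}{\log n}\Bigr),
\end{equation}
and let $w_n^{10}m_n\le k_n=o(n)$. Then, for every design, $M$ is almost surely finite and
\[
M_n\stackrel{d}{\longrightarrow}M.
\]
\end{enumerate}
The limits of $F$ and $M_n$ also hold when a deterministic number $n\to\infty$ of ISIs is observed.
\end{theo}

\noindent\textbf{Proof:} First let $n$ be deterministic, and fix a level $j$. With $t'=ib/n$ and $h'=Kb/n$,
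\[
\Delta^X+\Delta^Y=\rho\sqrt n\,\bigl(W_n(t'+h')-2W_n(t')+W_n(t'-h')\bigr).
\]
Both $|t-t'|$ and $|h-h'|$ are at most $b/n\to0$. Lemma \ref{l:var} with $R=\lfloor n/b\rfloor$ gives, uniformly on level $j$,
\begin{equation}\label{V}
(V^X)^2=2nh\rho^2+o_\Pb(n),\qquad (V^Y)^2=o_\Pb(n).
\end{equation}
Together with \eqref{fclt}, this proves $F\stackrel d\to L$ jointly on any finite number of levels.

For (b), write $M_n=\max(M_n^{\le J},M_n^{>J})$ according to whether the level is at most $J$, and split $M$ in the same way. An empty supremum is zero. Since $k_n=o(n)$, we have just shown that $M_n^{\le J}\stackrel d\to M^{\le J}$. For every $q>0$, Lemma \ref{l:short} gives
\begin{equation}\label{tail}
\lim_{J\to\infty}\limsup_{n\to\infty}\Pb(M_n^{>J}>q)=0.
\end{equation}
Each $L_{h,t}$ is standard normal, and $2\log(1/h)\ge j$ on level $j$. Hence, for $J\ge C_0$,
\[
\Pb(M^{>J}>q)\le2\sum_{j>J}j^{C_0}e^{-q\sqrt j},
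\]
which tends to zero as $J\to\infty$. So $M$ is finite, and $M_n\stackrel d\to M$ by \citet[Thm.~3.2]{Bill}.

We now pass to the observation interval $[0,T]$, using the inversion argument of \citet{Verv}. Let $n\sim T/\mu$ be deterministic. The ergodic theorem gives $\sup_{t\le1}|N_{tT}/n-t|\to0$. Square-integrability gives $0\le tT-S_{N_{tT}}\le\max_{u\le N_T+1}\xi_u=o_\Pb(\sqrt T)$. By \eqref{fclt} and the continuity of $W$,
\begin{equation}\label{count}
\sup_{0\le t\le1}\bigl|\mu N_{tT}-tT-\rho\sqrt n\,W_n(t)\bigr|=o_\Pb(\sqrt T).
\end{equation}
In particular $N_T-T/\mu=O_\Pb(\sqrt T)$. The cubes near $T/\mu$ have spacing of order $T^{2/3}$. So, with probability tending to one, the largest cube not exceeding $N_T$ takes one of two deterministic values $n',n''\sim T/\mu$. Moreover, $\sup_{t\le1}|W_{n'}(t)-W_{n''}(t)|\to0$ in probability. Therefore \eqref{fclt} on $[0,1]$, \eqref V, \eqref{tail} and \eqref{count} remain true for the random $n$, and so do the limits of $F$ and $M_n$.

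Finally, \eqref{count} shows that, uniformly for $h\ge h_0$,
\[
\frac{N_{\rm le}+N_{\rm ri}}{2hT}=\frac1\mu+o_\Pb(1),\qquad
N_{\rm ri}-N_{\rm le}=\frac{\Delta^X+\Delta^Y}\mu+o_\Pb(\sqrt T).
\]
With \eqref V this gives the first two assertions of (a).\hfill$\Box$

\medskip
The law of $M$ depends only on the design. If $Q>0$ is a continuity point of this law, the test that rejects when $M_n>Q$ has asymptotic size exactly $\Pb(M>Q)$.

\subsection{Examples}
Table \ref{tab} lists four mixing regimes, each with a critical size $k_n^*$. In each regime, Theorem \ref{main}(b) applies to \emph{every} smallest window $k_n=o(n)$ with $k_n/k_n^*\to\infty$. One may take
\begin{equation}\label{tune}
m_n=\bigl\lceil\sqrt{k_nk_n^*}\,\bigr\rceil,\qquad w_n=(k_n/m_n)^{1/10}.
\end{equation}
This choice involves neither the ISI distribution nor the unspecified constants in the table.

\begin{table}[h]
\centering
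\caption{Critical window sizes for processes in $\mathscr P^*$. The constant $c_0>0$ may depend on the process.}\label{tab}
\medskip
\begin{tabular}{lll}
\hline
Regime & $\beta(u)$ & $k_n^*$\\
\hline
finite dependence & $0$ for large $u$ & $\log n$\\
geometric & $O(e^{-c_0u})$ & $\log n\,\log\log n$\\
stretched exponential & $O(e^{-c_0u^\gamma})$, $0<\gamma<1$ & $(\log n)^{1/\gamma}$\\
polynomial & $O(u^{-a})$, $a>1$ & $n^{1/(a+1)}$\\
\hline
\end{tabular}
\end{table}

To check \eqref{mix}, note that $m=m_n$ satisfies $m/k_n^*\to\infty$. This gives $n\beta(m)\le m$ for large $n$ in every row. The sum in \eqref{mix} is $O(1)$, $O(\log m)$, $O(m^{1-\gamma})$ and $O(m/\log m)$ in the four rows, and each of these is $O(m/\log n)$.

The moving average, jitter and burst models of \citet{M17} belong to the first row. So does every renewal process with finite positive ISI variance, even if it has no moment of order above two.

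\section{Detection power and choice of the smallest window}\label{s:power}
A normalization could achieve Theorem \ref{main}(b) simply by suppressing the short windows. We show that \eqref F retains their power. In this section $n$ is deterministic. Rate changes are modeled by
\[
\xi_u=\theta_u\,\xi_u^0,
\]
where $(\xi^0_u)$ are the ISIs of a fixed process in $\mathscr P^*$ with parameters $\mu$ and $\rho$. The factors $\theta_u>0$ are deterministic and piecewise constant. They may depend on $n$ and have any number of change points. We call a pair $(h,t)$ \emph{significant} if its term in $M_n$ exceeds a fixed $Q>0$.

\begin{prop}\label{power}
Let $\mathcal A$ be standard, $w_n\to\infty$ and $k_n\ge w_n^{10}\log n$.
\begin{enumerate}
\item[(a)] Suppose that the assumptions of Theorem \ref{main}(b) hold for $\xi^0$. Then the probability that some significant pair has $\theta$ constant on its support is at most $\Pb(M\ge Q)+o(1)$.
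\item[(b)] Let $c,\ell,\theta_-,\theta_+$ depend on $n$, with $2k_n\le\ell\le c\le n-\ell$. Suppose that $\theta=\theta_-$ on $(c-\ell,c]$ and $\theta=\theta_+$ on $(c,c+\ell]$, and put
\[
\mathcal E_n=\frac{\mu\,|\theta_--\theta_+|\,\sqrt\ell}{\rho\,(\theta_-^2+\theta_+^2)^{1/2}}.
\]
Assume that $\mathcal E_n\to\infty$ and $\mathcal E_n\ge(1+\varepsilon)\sqrt{2\log(n/\ell)}$ for some $\varepsilon>0$. Then, with probability tending to one, there is a significant pair whose support contains $c$ and $c+1$ and lies in $(c-\ell,c+\ell]$.
\end{enumerate}
\end{prop}

The threshold $\sqrt{2\log(n/\ell)}$ is the one familiar from independent Gaussian noise \citep{DS,VFLR}. Part (b) also shows that a doubling of the rate during $\ell\ge2k_n$ ISIs is detected. The next result shows that neither the order of the smallest window nor the constant can be improved. We write $\E_0$ for expectation when $\theta\equiv1$.

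\begin{prop}\label{lower}
Let $\varphi_n$ be arbitrary tests based on $\xi_1,\dots,\xi_n$.
\begin{enumerate}
\item[(a)] Each regime of Table \ref{tab} contains a process in $\mathscr P^*$, not depending on the tests, with the following property. Let $\ell=\ell_n\to\infty$ be powers of two with $\ell_n=o(k_n^*)$. Let $\E_c$ refer to $\theta=1/2$ on $(c,c+\ell]$ and $\theta=1$ elsewhere. Then
\[
\min_{n/4\le c\le n/2}\E_c\varphi_n\le\E_0\varphi_n+o(1).
\]
\item[(b)] Consider the unit rate Poisson process. Let $\ell/\log n\to\infty$, $\ell=o(n)$ and $0<\varepsilon<1$. There are $\theta_\pm$ with $\mathcal E_n\sim(1-\varepsilon)\sqrt{2\log(n/\ell)}$ such that
\[
\min_{\ell\le c\le n-\ell}\E_c\varphi_n\le\E_0\varphi_n+o(1).
\]
Here $\E_c$ refers to the change in Proposition \ref{power}(b), with $\theta=1$ outside $(c-\ell,c+\ell]$.
\end{enumerate}
\end{prop}

It follows that the limit theorem itself fails below the critical size. Suppose that $w_n^{10}\log n\le k_n=o(k_n^*)$ in one of the last three regimes, and let $\ell$ be the power of two in $[2k_n,4k_n)$. For a standard design and every $Q$, Proposition \ref{power}(b) gives $\min_c\Pb_c(M_n>Q)\to1$. By Proposition \ref{lower}(a), $M_n$ therefore tends to infinity in probability for a stationary process of that regime.

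\section{Discussion}\label{s:disc}
The Brownian calibration of the MFT extends from windows proportional to the recording time to windows just above the sizes in Table \ref{tab}. Second moments and condition \eqref{MW} identify the limit on long windows. The control of short windows in Lemma \ref{l:short} uses only stationarity and mixing. For this reason the tail of the ISI distribution does not enter the smallest window.

The results have several limitations. They are asymptotic, and we report no simulations or data analysis. The exponent $10$ in the tuning condition was chosen for a simple proof, and \eqref{tune} is not a finite sample recommendation. The user has to specify a mixing regime. Short windows are counted in ISIs and placed on a grid, and the equivalence of $F$ with the count process $G$ is asserted only for long windows. Finally, the power statement concerns one change point at a time, in a model where rate changes rescale the ISIs. We do not derive localization rates.

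\appendix
\section{Proofs}
We first treat the normalization on long windows, then the short windows, and then the results of Section \ref{s:power}. Throughout, $n$ is deterministic.

\subsection{Consistency of the normalization}

\begin{lemm}\label{l:var}
Let $\Phi\in\mathscr P^*$, $b\to\infty$, $g=o(b)$ and $R\to\infty$. Put $x_r=(X_r-\E X_r)/(\rho\sqrt b)$ and $y_r=(Y_r-\E Y_r)/(\rho\sqrt b)$. Then each of
\[
\sum_{r=1}^Ry_r^2,\qquad \max_{i\le R}\Bigl|\sum_{r=1}^i(x_r^2-1)\Bigr|,\qquad
\max_{K\ge1,\ i+K\le R}\Bigl|\sum_{r=1}^ix_rx_{r+K}\Bigr|
\]
is $o_\Pb(R)$.
\end{lemm}

\noindent\textbf{Proof:} The first claim follows from $\E y_r^2=O(g/b)$. Put $e_r=(\rho\sqrt b)^{-1}\sum_{u=(r-1)b+1}^{rb}\eta_u$. Then $\E e_r^2=1$, and $\|x_r-e_r\|=\|x_1-e_1\|\to0$ by \eqref{mart}. For all $K\ge0$ and $i+K\le R$,
\begin{equation}\label{CS}
\Bigl|\sum_{r\le i}(x_rx_{r+K}-e_re_{r+K})\Bigr|\le|x-e|\,(|x|+|e|),
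\end{equation}
with Euclidean norms in $\mathbb R^R$ on the right. It therefore suffices to treat $e_r$ in place of $x_r$.

For fixed $p$, \eqref{mart} and \eqref{fclt} show that $(e_1,\dots,e_p)$ converges to a standard normal vector. Since $\E e_1^2=1$, the variables $e_1^2$ are uniformly integrable. Hence $\limsup\E|\sum_{r\le p}(e_r^2-1)|\le\sqrt{2p}$ and $\E\max_{r\le R}e_r^2=o(R)$. Grouping the indices in batches of $p$ gives
\[
\E\max_{i\le R}\Bigl|\sum_{r\le i}(e_r^2-1)\Bigr|
\le\frac Rp\,\E\Bigl|\sum_{r\le p}(e_r^2-1)\Bigr|+p\,\E\max_{r\le R}(e_r^2+1)
\le R\bigl(\sqrt{2/p}+o(1)\bigr).
\]
As $p$ is arbitrary, the second claim follows.

For the third claim, fix $A>0$ and put
\[
e_r'=e_r1_{\{|e_r|\le A\}}-\E[e_r1_{\{|e_r|\le A\}}\mid\mathcal G_{rb+1}].
\]
Since $\E[e_r\mid\mathcal G_{rb+1}]=0$, we have $\|e_r-e_r'\|\le\|e_11_{\{|e_1|>A\}}\|$, which is uniformly small for large $A$. For $K\ge1$ the variable $e'_{r+K}$ is $\mathcal G_{rb+1}$-measurable. So the products $e_r'e_{r+K}'$, read in decreasing order of $r$, are martingale differences bounded by $4A^2$. Azuma's inequality and a union bound give
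\[
\Pb\Bigl(\max_{K,i}\Bigl|\sum_{r\le i}e_r'e_{r+K}'\Bigr|>\varepsilon R\Bigr)\le2R^2\exp\Bigl(-\frac{\varepsilon^2R}{32A^4}\Bigr)\to0.
\]
Apply \eqref{CS} to $e$ and $e'$, and let $A\to\infty$.\hfill$\Box$

\subsection{Short windows}
The case $z=0$ of the next lemma is the classical bound for self-normalized symmetric sums \citep{Efron}.

\begin{lemm}\label{l:sym}
Let $D_1^*,\dots,D_K^*$ be independent and symmetric, let $z\in\{0,\dots,K\}$, and let $x>0$. Outside an event of probability at most $2\binom Kze^{-x^2/2}$, every $D\in\mathbb R^K$ that differs from $D^*$ in at most $z$ coordinates satisfies
\[
\Bigl|\sum_rD_r\Bigr|\le\sqrt{x^2+z}\,\Bigl(\sum_rD_r^2\Bigr)^{1/2}.
\]
\end{lemm}

\noindent\textbf{Proof:} Fix a set $B$ of $z$ indices. Condition on the $|D_r^*|$ and apply Hoeffding's inequality to the signs. This gives $|\sum_{r\notin B}D_r^*|\le x(\sum_{r\notin B}D_r^{*2})^{1/2}$ except with probability $2e^{-x^2/2}$. Suppose that this inequality holds for all such $B$. Given $D$, choose $B$ so that $D=D^*$ off $B$. Then
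\[
\Bigl|\sum_rD_r\Bigr|\le x\Bigl(\sum_{r\notin B}D_r^2\Bigr)^{1/2}+\sqrt z\Bigl(\sum_{r\in B}D_r^2\Bigr)^{1/2},
\]
and the Cauchy--Schwarz inequality finishes the proof.\hfill$\Box$

\medskip
We use two standard facts about couplings \citep[cf.][]{Berbee}. Two laws on $\mathbb R^k$ at total variation distance $\varepsilon$ can be realized by vectors that differ with probability $\varepsilon$. Two couplings with a common marginal can be joined on one probability space.

\begin{lemm}\label{l:coup}
Let $(U_r)$ be a stationary real sequence with absolute regularity coefficients $\beta_U$. Let $\lambda>0$ and $s\ge0$, and let $d_1,\dots,d_s\ge1$ be integers with $\beta_U(d_r)\le e^{-\lambda2^r}$. Put $\kappa_s=\sum_{r=1}^s(d_r-1)2^{-r}$. Then $(U_1,\dots,U_{2^s})$ can be coupled with a vector of independent copies of $U_1$ so that the number $H$ of differing coordinates satisfies
\[
\E\exp\bigl(\lambda(H-\kappa_s2^s)\bigr)\le\exp(2^s-1).
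\]
\end{lemm}

\noindent\textbf{Proof:} For $s=0$ take $H=0$. For $s\ge1$, let $\tilde U$ consist of two independent copies of $(U_1,\dots,U_{2^{s-1}})$. Delete the last $\min(d_s-1,2^{s-1})$ coordinates of the first half from both $U$ and $\tilde U$. The laws of the remaining vectors are within distance $\beta_U(d_s)$. We can thus couple $U$ and $\tilde U$ so that they differ in at most $d_s-1$ places, except on an event of probability at most $e^{-\lambda2^s}$.

Apply the induction hypothesis independently to the two halves of $\tilde U$, with $H'$ and $H''$ differing coordinates. Since $\kappa_s2^s=\kappa_{s-1}2^s+d_s-1$, outside the exceptional event we have
\[
H-\kappa_s2^s\le(H'-\kappa_{s-1}2^{s-1})+(H''-\kappa_{s-1}2^{s-1}).
\]
On the exceptional event, $H\le2^s$. The expectation is therefore at most $e^{2^s-2}+1\le e^{2^s-1}$.\hfill$\Box$

\begin{lemm}\label{l:short}
Let $(\xi_u)$ be any stationary sequence satisfying \eqref{mix} with $m_n\ge\log n$. Let $w_n\to\infty$ and $k_n\ge w_n^{10}m_n$. Then for $q>0$, $J\ge C_0$ and large $n$,
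\[
\Pb(M_n^{>J}>q)\le32\,w_n^{-5}+6\sum_{j>J}j^{C_0}e^{-q\sqrt j}.
\]
\end{lemm}

\noindent\textbf{Proof:} Write $m=m_n$, $\lambda=w^4$ and $\phi(u)=\log(1/\beta(u))$. All bounds below hold for large $n$, uniformly over the levels that occur in $M_n$. These levels satisfy $n2^{-j}\ge w^{10}m$ and $j\le\log_2n\le2m$. Hence $n2^{-j}/(wj)\ge w^9/2$, and
\begin{equation}\label{sizes}
b\ge\frac{n2^{-j}}{2wj},\qquad\frac{w^8m}{2j}\le g\le\frac b2,\qquad\frac{wj}3\le K\le2wj.
\end{equation}
Fix such a level $j>J$ and $U\in\{X,Y\}$. Any ISI index used by $U_r$ and any used by $U_{r+d}$ differ by at least $dg$. So $(U_r)$ is stationary with $\beta_U(d)\le\beta(dg)$.

\emph{Step 1: choice of the gaps.} Let $s$ be the largest nonnegative integer with $\lambda2^s\le j/2$, or $s=0$ if there is none. Then $j/(4\lambda)\le2^s\le j\le K$. If $s\ge1$, the first condition in \eqref{mix} gives
\[
\phi(m)\ge\log(n/m)\ge j\log2\ge\lambda2^s.
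\]
For $1\le r\le s$, let $d_r$ be the least $d\ge1$ with $\phi(dg)\ge\lambda2^r$. Since $\phi$ is nondecreasing,
\[
(d_r-1)g\le\#\{1\le u\le m:\phi(u)<\lambda2^r\}.
\]
Also,
\[
\sum_{r\ge1}2^{-r}1_{\{\lambda2^r>\phi(u)\}}\le\min\Bigl(1,\frac{2\lambda}{\phi(u)}\Bigr)\le\frac{3\lambda}{1+\phi(u)}.
\]
By \eqref{mix} and \eqref{sizes},
\[
\kappa_s\le\frac{3\lambda}g\sum_{u=1}^m\frac1{1+\phi(u)}=O\Bigl(\frac{j}{w^4\log n}\Bigr)=O(w^{-4}).
\]
Put $d_*=\lceil m/g\rceil$. Then $(d_*-1)2^{-s}\le(m/g)(4\lambda/j)\le8w^{-4}$, so that
\begin{equation}\label{kappa}
\kappa:=\kappa_s+(d_*-1)2^{-s}\le\tfrac14w^{-3}.
\end{equation}

\emph{Step 2: one coupling for the whole level.} Cover the block indices $r\le n/b$ by $\lceil n/(b2^s)\rceil$ consecutive groups of $2^s$ indices. Delete the last $d_*-1$ variables $U_r$ of each group. Separating the shortened groups one at a time shows that their joint law is within distance
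\[
\frac n{b2^s}\,\beta(m)\le\frac m{b2^s}\le\frac{8w^5m2^j}n=:\varepsilon_j
\]
of the product of their laws. We can therefore couple $U$ with a sequence $\tilde U$ whose groups are independent copies of $(U_1,\dots,U_{2^s})$. The two sequences agree at all undeleted places, except on an event $\Omega_j$ of probability at most $\varepsilon_j$.

Apply Lemma \ref{l:coup} independently to each group of $\tilde U$. This yields an i.i.d.\ sequence $U^*$ and independent counts $H_v$, where $H_v$ is the number of differences between $\tilde U$ and $U^*$ in group $v$.

A pair $(h,t)$ of level $j$ uses $2K$ consecutive blocks. The groups that meet these blocks have total length at most $2K+2^{s+1}\le4K$. With the sum running over these groups, Markov's inequality gives
\[
\Pb\Bigl(\sum_v(H_v-\kappa_s2^s)>Kw^{-3}\Bigr)\le e^{4K-wK}\le e^{-wj/3}.
\]
Outside this event and $\Omega_j$, the sequences $U$ and $U^*$ differ on at most $Kw^{-3}+4K\kappa$ of the $2K$ blocks. By \eqref{kappa}, the number of differences is at most $z:=\lfloor2Kw^{-3}\rfloor$.

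\emph{Step 3: the union bound.} The $K$ variables $U_r^*-U_{r+K}^*$, $i-K<r\le i$, are independent and symmetric. Put $y=\log(1/h)\ge j\log2$ and $x=\sqrt{(2+1/w)y}+q$. Since $K\le2wj$,
\[
z\le\frac{4j}{w^2}\le\frac yw,\qquad
\log\binom Kz\le\frac{2K}{w^3}\log\frac{ew^3}2\le\frac y{2w}.
\]
Consequently
\[
\sqrt{x^2+z}\le\sqrt{(2+2/w)y}+q,\qquad
\binom Kze^{-x^2/2}\le e^{-y-q\sqrt{2y}}\le2^{-j}e^{-q\sqrt j}.
\]
By Lemma \ref{l:sym}, the probability that $\Omega_j$ does not occur and
\begin{equation}\label{bad}
|\Delta^U|>\bigl(\sqrt{(2+2/w)y}+q\bigr)V^U
\end{equation}
is at most $e^{-wj/3}+2\cdot2^{-j}e^{-q\sqrt j}\le3\cdot2^{-j}e^{-q\sqrt j}$. So \eqref{bad} holds for some pair of level $j$ in $\mathcal A$ with probability at most $\varepsilon_j+3j^{C_0}e^{-q\sqrt j}$. This last event is determined by the original ISIs, so different couplings may be used for different $j$ and $U$.

If \eqref{bad} fails for both $X$ and $Y$, then $|F_{h,t}|\le\sqrt{(2+2/w)y}+q$. Finally, $2^j\le n/(w^{10}m)$ implies $\sum_j\varepsilon_j\le16w^{-5}$. Summing over $j$ and $U$ proves the lemma.\hfill$\Box$

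\subsection{Detection power}
\noindent\textbf{Proof of Proposition \ref{power}:} (a) The value of $F_{h,t}$ is unchanged when all ISIs in its support are multiplied by the same constant. So the event in question implies that $M_n>Q$ for $\xi^0$, and Theorem \ref{main}(b) applies.

(b) Let $j_*$ be the level of the window size $\ell/n$. Take the largest grid value $h$ with $nh\le\ell(1-1/(10j_*))$. Its level is $j_*$ or $j_*+1$, and on both levels the mesh is at most $\ell/(50nj_*)$. Let $t$ be the grid position nearest to $c/n$. Since $b\le2\ell/(wj_*)$, the number $k=Kb$ satisfies, for large $n$,
\[
\ell\Bigl(1-\frac1{5j_*}\Bigr)\le k\le\ell\Bigl(1-\frac1{10j_*}\Bigr),\qquad|ib-c|\le\frac\ell{10j_*}.
\]
Thus $(h,t)\in\mathcal A$, $nh\ge k_n$, and the support has the required position. As in \eqref{sizes}, we have $b\to\infty$ and $K\ge wj_*/3$.

Put $\delta=\mu|\theta_--\theta_+|$ and $\sigma^2=\rho^2(\theta_-^2+\theta_+^2)$. The mean of $\Delta^X+\Delta^Y$ has absolute value $\delta(k-|ib-c|)$, and its variance is $O(\sigma^2k)$.

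For the denominator, split each difference $U_r-U_{r+K}$ into its mean and its centered part, and use the triangle inequality in $\mathbb R^K$. The means contribute at most $\sqrt K(b-g)\delta+\sqrt Kg\delta=\delta k/\sqrt K$ to $V^X+V^Y$. If the change were located exactly at $ib$, the centered parts would be
\[
\rho\sqrt b\,(\theta_-x_r-\theta_+x_{r+K})\quad\text{and}\quad\rho\sqrt b\,(\theta_-y_r-\theta_+y_{r+K}),
\]
with $x_r,y_r$ computed from $\xi^0$. By stationarity and Lemma \ref{l:var} with $R=2K$, they would contribute $\sigma\sqrt k(1+o_\Pb(1))$. Moving the change from $ib$ to $c$ alters the two centered vectors by vectors of expected squared norm $O(\sigma^2|ib-c|)=O(\sigma^2k/j_*)$. Dividing numerator and denominator by $\sigma\sqrt k$, we obtain
\[
|F_{h,t}|\ge\frac{(1-0.3/j_*)\,\mathcal E_n-O_\Pb(1)}{1+o_\Pb(1)+O_\Pb(j_*^{-1/2})+\mathcal E_n/\sqrt K}.
\]
By passing to subsequences, we may assume that $j_*$ is bounded or tends to infinity. In the first case the penalty is bounded, while $|F_{h,t}|\to\infty$ in probability because $\mathcal E_n\to\infty$ and $K\to\infty$. In the second case put $\tau=\sqrt{2\log(n/\ell)}$. Then $\tau=o(\sqrt K)$, and hence
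\[
|F_{h,t}|\ge\frac{1-o_\Pb(1)}{1/\mathcal E_n+1/\sqrt K}\ge(1+\varepsilon-o_\Pb(1))\,\tau.
\]
The penalty plus $Q$ equals $(1+o(1))\tau$, so the pair is significant with probability tending to one.\hfill$\Box$

\subsection{Lower bounds}
For Proposition \ref{lower}(a) we construct stationary processes that produce occasional bursts of their own. The geometric regime needs a special burst pattern. For a law $\Pi_\ell$ on $\{0,1\}^\ell$, let $\beta_\ell(u)$ be the largest absolute regularity coefficient between the coordinates $\le v$ and the coordinates $\ge v+u$, over all $v$. We write $\mathbf0$ and $\mathbf1$ for constant patterns.

\begin{lemm}\label{l:pat}
For all large $\ell$ there is a law $\Pi_\ell$ on $\{0,1\}^\ell$ with
\[
\Pi_\ell(\mathbf1)\ge e^{-16\ell/\log\ell},\qquad1-\Pi_\ell(\mathbf0)\le e^{-\sqrt\ell/3},\qquad\beta_\ell(u)\le e^{-\sqrt\ell/3-u/12}\quad(u\ge1).
\]
\end{lemm}

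\noindent\textbf{Proof:} Let $x_0=\lceil\sqrt\ell\,\rceil$. For $x_0\le x\le\ell$ put $r(x)=1+\frac18\log(x/x_0)$ and $f(x)=x/r(x)$. Then $r\le\log\ell$, the function $f$ is increasing, and $x_0\le f\le16\ell/\log\ell$.

Split every integer interval $I\subset\{1,\dots,\ell\}$ of length $x\ge x_0$ into $\lfloor r(x)\rfloor$ consecutive cells whose lengths differ by at most one. These lengths lie between $\max(x_0,f(x)/2)$ and $3f(x)$. Define a signed measure on $\{0,1\}^I$ by
\[
\nu_I=e^{-f(|I|)}\bigotimes_{\text{cells of }I}(\delta_{\mathbf1}-\delta_{\mathbf0}),
\]
and put
\[
\Pi_\ell=\sum_{\mathcal I}\Bigl(\bigotimes_{I\in\mathcal I}\nu_I\Bigr)\otimes\delta_{\mathbf0}.
\]
The sum runs over all families $\mathcal I$ of disjoint intervals of length at least $x_0$, including the empty family. The last factor refers to the uncovered coordinates. Each $\nu_I$ has total mass zero, so $\Pi_\ell$ has total mass one.

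\emph{Positivity.} Expand the products. A term is specified by a family $\mathcal I$ and, for each $I\in\mathcal I$, the set $B$ of cells filled with ones. It is a point mass of weight $\pm\prod_Ie^{-f(|I|)}$. Call $(I,B)$ \emph{incomplete} if $B$ omits a cell. Terms without incomplete pairs are positive, and we call them \emph{pure}.

Consider an incomplete pair with $|I|=x$, $r=r(x)$ and $z\ge1$ omitted cells. Its maximal runs of ones have lengths $y_1,\dots,y_p$, where $0\le p\le z+1\le2z$. Each length $y$ satisfies $y\ge x_0$ and $y\ge x/(2r)$. Hence $r(y)=r-\frac18\log(x/y)\ge r/2$, and
\[
f(y)\le\frac yr+\frac{y\log(x/y)}{4r^2}\le\frac yr+\frac x{8r^2}.
\]
The run lengths sum to at most $x-zx/(2r)$. Therefore
\begin{equation}\label{gain}
f(y_1)+\dots+f(y_p)\le f(x)-\frac{zx}{4r^2}\le f(x)-\frac{\sqrt\ell}{4\log^2\ell}.
\end{equation}
Map each term to a pure term by replacing every incomplete pair with its runs, each run now being a completely filled interval. The image is a point mass at the same pattern. By \eqref{gain}, the absolute weight of a term with $k$ incomplete pairs is at most $\epsilon^k$ times the weight of its image, where $\epsilon=\exp(-\sqrt\ell/(4\log^2\ell))$.

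A term is determined by its image and its set of incomplete pairs, and there are at most $\ell^22^{\log\ell}\le\ell^3$ pairs $(I,B)$. So the non-pure terms with a given image have total absolute weight at most $(1+\epsilon)^{\ell^3}-1<1$ times the weight of that image. Thus $\Pi_\ell$ is a probability measure. The same argument applies when the construction is restricted to a subinterval of $\{1,\dots,\ell\}$.

\emph{The three bounds.} Only pure terms charge $\mathbf1$, so $\Pi_\ell(\mathbf1)\ge e^{-f(\ell)}$. The terms that contain a given interval $I$ have total absolute weight at most
\[
\ell e^{-f(|I|)}\bigl(1+\ell e^{-\sqrt\ell}\bigr)^{\ell^2}\le2\ell e^{-f(|I|)}.
\]
Hence $1-\Pi_\ell(\mathbf0)\le2\ell^3e^{-\sqrt\ell}$, which gives the second bound.

For the third, let $1\le v<v+u\le\ell$ and $v'=v+\lfloor u/2\rfloor$. Sum out the coordinates strictly between $v$ and $v+u$. The families that do not cover $v'$ add up to a product of probability measures on the two sides. If $v'\in I\in\mathcal I$ and $f(|I|)\le u/6$, the cell containing $v'$ has length at most $\lfloor u/2\rfloor$. It is summed out entirely, so the family contributes zero. The remaining families have total absolute weight at most
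\[
2\ell^3e^{-\max(u/6,\sqrt\ell)}\le2\ell^3e^{-u/12-\sqrt\ell/2}.
\]
A law within distance $\varepsilon$ of a product law is within distance $3\varepsilon$ of the product of its own marginals. This gives the third bound for large $\ell$.\hfill$\Box$

\medskip
\noindent\textbf{Proof of Proposition \ref{lower}:} In each case it suffices to show that a mixture of the alternatives approaches the null law in total variation.

(a) In the first regime take the unit rate Poisson process. Mix uniformly over $R\ge n/(5\ell)$ positions $c$ with disjoint stretches $(c,c+\ell]$. Under the null, the likelihood ratios are independent with mean one and second moment $(4/3)^\ell$. Their average has variance at most $(4/3)^\ell/R$, which tends to zero because $\ell=o(\log n)$.

In the geometric regime take $\Pi_\ell$ from Lemma \ref{l:pat}. In the last two regimes put $\bar\beta(u)=e^{-u^\gamma}$ or $\bar\beta(u)=u^{-a}$. Let $\Pi_\ell$ then give mass $\bar\beta(\ell)/\ell$ to $\mathbf1$ and the rest to $\mathbf0$, so that $\beta_\ell(u)\le2\bar\beta(\ell)/\ell$. In all three regimes,
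\begin{equation}\label{many}
n\,\Pi_{\ell_n}(\mathbf1)\to\infty\quad\text{if }\ell_n\to\infty\text{ and }\ell_n=o(k_n^*).
\end{equation}
For every $c\in\mathbb Z$ and every sufficiently large power of two $\ell$, place an independent pattern $\pi_{c,\ell}$ with law $\Pi_\ell$ on the sites $c+1,\dots,c+\ell$. Let $Z_u$ be the total number of ones at site $u$. It is finite, because $\E Z_u\le\sum_\ell\ell(1-\Pi_\ell(\mathbf0))<\infty$. Put
\[
\xi^0_u=2^{-Z_u}\zeta_u,
\]
where the $\zeta_u$ are standard exponential variables, independent of each other and of the patterns.

At most $\ell$ patterns of length $\ell$ meet both $(-\infty,0]$ and $[u,\infty)$, and none does if $\ell\le u$. Absolute regularity coefficients are subadditive over independent components \citep[Thm.~6.2]{Brad}. So the coefficients $\tilde\beta$ of the stationary sequence $(Z_u,\zeta_u)$ satisfy
\[
\tilde\beta(u)\le\sum_{\ell>u}\ell\,\beta_\ell(u),
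\]
with the sum over powers of two. This is $O(e^{-u/12})$ in the geometric regime and $O(\bar\beta(u))$ in the other two. Hence $\xi^0$ has the required mixing rate and is ergodic.

For $u\ge1$, the variable $\psi=\E[\xi^0_0\mid\mathcal G_u]=\E[2^{-Z_0}\mid\mathcal G_u]$ takes values in $[0,1]$. So $\Var(\psi)=\operatorname{Cov}(2^{-Z_0},\psi)\le\tilde\beta(u)$. The series in \eqref{MW} is therefore at most a constant times $\sum_u(\tilde\beta(u)/u)^{1/2}$, which is finite. Conditioning on $Z$ gives $\Var(S_k)\ge k\,\E4^{-Z_0}$, so $\rho^2>0$. Thus the process belongs to $\mathscr P^*$.

Now let $\ell=\ell_n$. On the event $\pi_{c,\ell}=\mathbf0$, halving the ISIs in $(c,c+\ell]$ has the same effect as replacing $\pi_{c,\ell}$ by $\mathbf1$. This event has probability tending to one, uniformly in $c$, so we may work with the replacement. Choose $c$ uniformly among the $R\ge n/5$ integers in $[n/4,n/2]$. With respect to the null law of the patterns, the mixture has density
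\[
\frac1{R\,\Pi_\ell(\mathbf1)}\sum_c1_{\{\pi_{c,\ell}=\mathbf1\}}.
\]
This density has mean one and variance at most $1/(R\,\Pi_\ell(\mathbf1))$, which tends to zero by \eqref{many}. Passing from the patterns to the ISIs cannot increase the total variation distance.

(b) Put $d=(1-\varepsilon)\sqrt{\log(n/\ell)/\ell}\to0$, $\theta_-=1/(1+d)$ and $\theta_+=1/(1-d)$. Then $\mathcal E_n=d\sqrt{2\ell/(1+d^2)}$, as required. Mix uniformly over $c=\ell,3\ell,\dots,(2R-1)\ell$, where $R=\lfloor n/(2\ell)\rfloor$. Under the null, the likelihood ratios $\Lambda_1,\dots,\Lambda_R$ are i.i.d.\ with mean one. Choose $p\in(1,2]$ with $p(1-\varepsilon)^2<1$. Direct integration gives
\[
\E_0\Lambda_1^p=\Bigl(\frac{(1+d)^p}{1+pd}\cdot\frac{(1-d)^p}{1-pd}\Bigr)^\ell
=\exp\bigl((1+o(1))\,p(p-1)\ell d^2\bigr)=R^{\,p(p-1)(1-\varepsilon)^2+o(1)}.
\]
For $1\le p\le2$, the $p$-th absolute moment of a sum of independent centered variables is at most twice the sum of their $p$-th absolute moments \citep{vBE}. Hence
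\[
\E_0\Bigl|\frac1R\sum_{r=1}^R\Lambda_r-1\Bigr|^p\le8R^{1-p}\,\E_0\Lambda_1^p\longrightarrow0,
\]
which completes the proof.\hfill$\Box$

\end{document}
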